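\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pC}{\mathsf{C}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Bayes Risk of Active Anomaly Detection up to $O(c)$,\\ Uniformly in the Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes is anomalous, and one process can be probed at a time. An observation costs $c$, a switch between processes costs $s$, and a wrong declaration costs $1$. Asymptotically optimal policies were known only when switching is negligible, that is, for $s=o(c\log(1/c))$. We give an explicit formula for the minimal Bayes risk with an additive error $O(c)$ that is uniform over all $s\ge0$, and a deterministic threshold policy that attains it. The policy thus loses the price of a bounded number of observations, however expensive a switch may be. The formula yields the exact leading constant when switching and observation costs are comparable, and a term $c\log(1+s/c)$ that pays for avoiding mistaken switches. We also show that the DBS policy of Qin et al.\ is never asymptotically optimal when switching is not negligible.
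\end{abstract}

\begin{IEEEkeywords}
Active hypothesis testing, anomaly detection, switching cost, higher-order optimality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{decision} maker has to locate the single anomalous process among $M$ processes from noisy observations, taken from one process at a time. A policy says where to look next, when to stop and what to declare. Its Bayes risk adds the probability of error, a cost $c$ per observation and a cost $s$ per switch. We ask for the least possible risk when $c$ is small and $s$ is arbitrary.

The problem belongs to the sequential design of experiments, which Chernoff \cite{Chernoff} built on Wald's sequential probability ratio test (SPRT) \cite{Wald}. First-order optimality in general models is treated in \cite{NJ,NAV}. For anomaly detection with $s=0$, Cohen and Zhao \cite{CZ} showed that a deterministic policy is asymptotically optimal. Depending on two Kullback--Leibler (KL) divergences, it either confirms the anomalous process or eliminates the others. Terms beyond the first order in sequential design with free switching are studied in \cite{Keener,LL,PC}.

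Several papers charge for switches. Vaidhiyan and Sundaresan \cite{VS} and Prabhu et al.\ \cite{Prabhu} approach the first-order cost of free switching when $s/c$ is fixed. Chen et al.\ \cite{Chen} attain it for $s=O(c)$ with the Deterministic Bounded Switching (DBS) policy. Lambez and Cohen \cite{LC} do so, again for $s=O(c)$, with several probes and several anomalies. Ubl, Robinson and Hale \cite{Ubl} consider infinitely many independent streams and use Brownian approximations to tune a threshold for leaving a stream.

The closest work is that of Qin et al.\ \cite{Qin}. Their Theorem~1 states that DBS is asymptotically optimal if $s=o(c\log(1/c))$, which they call Scenario~1. Their Theorem~2 states that it is within a constant factor of optimal if $s=\Omega(c\log(1/c))$, which they call Scenario~2. To our knowledge, even the leading constant of the minimal risk has not been determined in Scenario~2.

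We determine the minimal risk up to an additive $O(c)$, with a constant that does not depend on $s$, and give a policy with this excess risk. We call it the Screen-and-Verify (SV) policy. The result covers both scenarios and even a constant $s$, where it may pay to abandon part of the search. Once $s/c\to\infty$, the remainder is a vanishing fraction of the price of one switch. Hence the formula identifies the coefficient of $s$, and also a further term of order $c\log(s/c)$. For bounded $s/c$, an $O(c)$ remainder is of the kind familiar from \cite{LL,PC}. The new content lies in the range of unbounded $s/c$, and mainly in the lower bound.

Sec.~\ref{sec:model} sets up the problem and Sec.~\ref{sec:policy} defines the policy. Sec.~\ref{sec:perf} states the theorems and compares SV with earlier policies. Sec.~\ref{sec:num} evaluates the formula on an example, and Sec.~\ref{sec:concl} concludes. Full proofs are in the Appendix.

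\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
We use the model of \cite{Qin}. There are $M\ge2$ processes. Under hypothesis $H_m$, observations of process $m$ have density $g$, those of the other processes have density $f$, and all are independent. The prior probabilities are $\pi_1\ge\dots\ge\pi_M>0$. We write $\PP_m$ and $\E_m$ for probability and expectation under $H_m$. The laws $f$ and $g$ are known, distinct and mutually absolutely continuous. We assume that $\log(g/f)$ has a finite second moment under both. The lower bound needs only first moments.

A policy $\Gamma$, possibly randomized, selects each probe from the past observations, stops after $\tau$ observations and declares a process $\delta$. A \emph{visit} is a maximal block of consecutive probes of one process. The number of switches $\tau_s$ is the number of visits after the first.

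\subsection{Objective}
The Bayes risk and its infimum are
\begin{equation}
R(\Gamma)=\sum_{m=1}^M\pi_m\big[\PP_m(\delta\ne m)+c\,\E_m\tau+s\,\E_m\tau_s\big],\qquad R^*=\inf_\Gamma R(\Gamma).
\end{equation}
In \cite{Qin} a switch also counts as a time step. That convention replaces $s$ by $s+c$, so it is covered by results that hold for every $s$.

\subsection{Statistics}
Let $S_j$ be the current sum of the log-likelihood ratios (LLRs) $\log(g/f)$ of all observations of process $j$. Put
\begin{equation}
a=\frac1{D(g\|f)},\quad b=\frac1{D(f\|g)},\quad L=\log\frac1c,\quad \sigma=\frac sc,\quad h=\min\Big\{\frac L2,\ \log(2M+\sigma)\Big\}.
\end{equation}
One unit of evidence takes $a$ observations on the anomalous process and $b$ on a normal one. Measured in observations, a switch costs $\sigma$ and an error costs $e^L$. We also use
\[
\mu=\min\{a,(M-1)b\},\qquad \Lambda=2(a+Mb)/\pi_M .
\]
The positive constants $K,\kappa,c_0$, and those implied by $O(\cdot)$, depend only on $f,g,M,\pi$ unless stated otherwise. The value of $K$ may change from line to line. We always assume $c\le c_0$, with $c_0$ small enough that in particular $h\ge\log(2M)$.

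\section{The SV Policy}\label{sec:policy}

\subsection{The SV Policy}
Before sampling, the policy chooses a \emph{plan} and an order of the processes. In this subsection processes are named by their positions $1,\dots,M$ in that order.

A \emph{test} of $j$ on $(u,v)$ probes $j$ until $S_j\le u$ (lower exit) or $S_j\ge v$ (upper exit). The endpoints are fixed when the test begins. If $S_j\ge v$ already holds, the test ends at once with an upper exit. There are three kinds of plan.

\emph{Confirmation plan $\pC$.} Go through $k=1,\dots,M$ cyclically, testing $k$ on $(S_k-h,\ \max_{j\ne k}S_j+L)$. At the first upper exit, stop and declare the tested process.

\emph{Elimination plan $\pE(q,r)$, $1\le q\le r\le M$.}
\begin{enumerate}
\item \emph{Search.} Test $k=1,\dots,M-1$ in turn until an upper exit occurs. The lower endpoint is $-h$ if $k<q$ and $-L$ otherwise. The upper endpoint is $L$ if $k<r$ and $h$ otherwise. After an upper exit at $k<r$, stop and declare $k$. After an upper exit at $k\ge r$, make $k$ the \emph{suspect}. If no upper exit occurs, the suspect is $M$.
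\item \emph{Clearing round.} With suspect $k$, test in turn each $j\ne k$ with $S_j>S_k-L$ on $(S_k-L,\ S_k+h)$. At an upper exit, $j$ becomes the suspect and a new round begins. If the round has no upper exit, stop and declare $k$.
\end{enumerate}

\emph{Truncated plan $\pT(n)$, $1\le n\le M-1$.} Test $k=1,\dots,n$ in turn on $(-L,L)$. At the first upper exit, stop and declare the tested process. If there is none, declare $n+1$. The plans $\pT(M-1)$ and $\pE(1,M)$ are the same.

Each plan has a cost vector $(w_1,\dots,w_M)$. For $\pC$,
\begin{equation}\label{eq:wC}
w_k=(k-1)(\sigma+bh)+aL-ah\,\one\{k=M\}.
\end{equation}
For $\pE(q,r)$,
\begin{equation}\label{eq:wE}
w_k=\begin{cases}
(k-1)(\sigma+bh)+aL+b(L-h)(k-q)^+, & k<r,\\
(M+q-2)\sigma+(M-1)bL+[a-(M-1-k+q)b]\,h, & r\le k<M,\\
(M+q-3)\sigma+(M-1)bL, & k=M.
\end{cases}
\end{equation}
For $\pT(n)$,
\begin{equation}\label{eq:wT}
w_k=\begin{cases}
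(k-1)(\sigma+bL)+aL, & k\le n,\\
(n-1)\sigma+nbL+e^L\one\{k>n+1\}, & k>n.
\end{cases}
\end{equation}
Let $w_{(1)}\le\dots\le w_{(M)}$ be the sorted entries, and define
\begin{equation}\label{eq:W}
W=\min_{\text{plans}}\ \sum_{m=1}^M\pi_m\,w_{(m)} .
\end{equation}
\emph{The SV policy runs a plan attaining $W$, with process $m$ placed in the position of cost $w_{(m)}$.}

By the rearrangement inequality, $W\le\sum_kp_kw_k$ for every plan and every permutation $p$ of $\pi$. There are $O(M^2)$ plans, so the choice takes $O(M^3\log M)$ arithmetic operations, with absolute constants in both bounds.

\subsection{Explanation}
The number $w_k$ is the cost, in observations, when the anomaly is in position $k$, every test exits in the direction of its drift, and there is no overshoot.

The two ways to finish, confirmation and elimination, come from \cite{CZ,Chen}. With costly switches the better one depends on where the anomaly is met, because elimination gets cheaper as the search advances. This is the role of $r$. Moreover, on leaving a normal process the policy must decide whether to eliminate it now, before it knows whether that will be needed. This is the role of $q$.

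The \emph{screening level} $h$ makes a mistaken departure have probability $O(1/(1+\sigma))$, so that the extra switches it causes cost $O(1)$ on average. The idea of letting a departure threshold depend on the switching cost also appears in \cite{Ubl}.

\subsection{Example}
Take $M=4$, $a=6$, $b=1$, $\sigma=10L$ and $\pi=(0.49,0.49,0.01,0.01)$. As $c\to0$, the vector $w/L$ tends to $(6,16,26,36)$ for $\pC$, to $(6,17,28,23)$ for $\pT(3)$, and to $(6,16,27,33)$ for $\pE(2,4)$. The sums in \eqref{eq:W}, divided by $L$, tend to $11.40$, $11.78$ and $11.38$. The remaining plans also cost more than $\pE(2,4)$. So when the first three processes look normal, SV only screens the first, eliminates the second and third, and then returns to eliminate the first.

\section{Performance Analysis and Comparison}\label{sec:perf}

\subsection{Performance Analysis}

\begin{theorem}[Optimality up to $O(c)$ for every switching cost]\label{th:main}
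There are $K$ and $c_0$, depending only on $f,g,M,\pi$, such that for all $0<c\le c_0$ and all $s\ge0$,
\begin{equation}
cW-Kc\ \le\ R^*\ \le\ R(\mathrm{SV})\ \le\ cW+Kc .
\end{equation}
In particular, $\sup_{s\ge0}R(\mathrm{SV})/R^*=1+O(1/\log(1/c))$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~A, and we outline it here. For the lower bound, an arbitrary policy is run under all $M$ hypotheses on shared observations. Each outcome gives a deterministic schedule of visits and amounts of evidence. A rounding argument shows that a schedule costs at least $W-K$ if it separates the hypotheses by $L$ and its first visits to all but the last process collect evidence at least $h$. It also shows that a first visit which is short both on normal and on anomalous data wastes a fixed fraction of $\sigma$. If such a visit has probability $p$, a change of measure bounds the expected saving from visits below level $h$ by $K(1+\sqrt{\sigma p})$. The waste is of order $\sigma p$, so the net saving is bounded. The upper bound follows from Wald's identity and a bound on overshoots.
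\end{IEEEproof}

We next spell out the formula in the main regimes. Let $\Psi(\lambda)$ be the minimum in \eqref{eq:W} over $\pC$ and the plans $\pE(q,r)$, after substituting $L=1$, $\sigma=\lambda$ and $h=0$. It is a concave, piecewise linear function of $\lambda$.

\begin{theorem}[Explicit expansions]\label{th:exp}
The following hold as $c\to0$, uniformly in the stated ranges.

(i) Let $a\ne(M-1)b$. There is $\varepsilon>0$ such that for $0\le s\le\varepsilon cL$: if $a<(M-1)b$, then
\[
R^*=a\,cL+s\sum_{m=1}^M(m-1)\pi_m+\Big[b\sum_{m=1}^M(m-1)\pi_m-a\pi_M\Big]c\log\Big(1+\frac sc\Big)+O(c),
\]
and if $a>(M-1)b$, then
\[
R^*=(M-1)b\,cL+s(M-1-\pi_1)+\Big[\sum_{m=2}^M\pi_m\big(a-(M-m+1)b\big)\Big]c\log\Big(1+\frac sc\Big)+O(c).
\]

(ii) If $s=\lambda cL$ with $0\le\lambda\le\lambda_0$, then $R^*=\Psi(\lambda)\,cL+O(c\log L)$, where the constant may depend on $\lambda_0$. For the uniform prior,
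\begin{equation}\label{eq:unif}
\Psi(\lambda)=\min\Big\{a+\frac{M-1}2\lambda,\ \ (M-1)(\lambda+b)-\frac\lambda M-\frac1M\sum_{i=1}^{M-1}\big(i(\lambda+b)-a\big)^+\Big\}.
\end{equation}

(iii) If $s>\Lambda cL$, then SV uses a truncated plan, and
\[
R^*=\min_{1\le n<M}\Big\{\sum_{m>n+1}\pi_m+s\sum_{m=1}^M\pi_m\big(\min\{m,n\}-1\big)\Big\}+O(cL).
\]
\end{theorem}

\begin{IEEEproof}
Each statement is an evaluation of \eqref{eq:W}. See Appendix~B.
\end{IEEEproof}

The first terms in (i) are those of \cite[Theorem~1]{Qin}. The case $a=(M-1)b$, and the terms omitted in (ii) and (iii), are given by Theorem~\ref{th:main}. In the second case of (i), the most likely process is placed last and is usually never probed when $s/c$ is large.

\subsection{Comparison with the DBS Policy}
DBS \cite{Chen,Qin} selects one of two rules before sampling. In its Case~I it probes a process with the largest $S_j$, until some $S_j$ exceeds $L$. In its Case~II it probes a process with the smallest $S_j$ among those not yet below $-L$, until only one is left.

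\begin{theorem}[Excess risk of DBS]\label{th:dbs}
There are $\kappa,K,c_0>0$ such that, in either case, $R(\mathrm{DBS})\ge R^*+\kappa s-Kc$ for all $c\le c_0$ and $s\ge0$. Hence $\liminf_{c\to0}R(\mathrm{DBS})/R^*>1$ whenever $\liminf_{c\to0}s/(cL)>0$.
\end{theorem}

\begin{IEEEproof}
With probability bounded away from zero, DBS leaves the first process after one observation, whether or not that process is anomalous. Our lower bound charges for this. See Appendix~C.
\end{IEEEproof}

So the condition $s=o(cL)$ in \cite[Theorem~1]{Qin} is necessary for DBS, while SV needs no condition on $s$.

We do not use the lower bound of \cite[Proposition~1]{Qin}, which contains the term $s\sum_m(m-1)\pi_m$ and does not hold in general. For $M=2$, one SPRT on one process has risk $O(cL)$ for every $s$. By Theorem~\ref{th:dbs}, this example also shows that the order optimality in \cite[Theorem~2]{Qin} does not extend to $M=2$ with $s/(cL)\to\infty$.

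\subsection{Comparison with the R-SPRT Policy}
The R-SPRT benchmark of \cite{Qin} runs SPRTs on the processes in random order until one is declared anomalous. The plan $\pT(M-1)$ is this policy with an optimized order and without the last test, and $\pT(n)$ drops further tests. Theorems~\ref{th:main} and \ref{th:exp}(iii) show that the best of these variants is within $O(c)$ of optimal once $s>\Lambda cL$.

\section{Numerical Results}\label{sec:num}
We evaluate \eqref{eq:unif} for the Poisson example of \cite{Qin}, with $M=5$, mean $0.4$ under $f$, mean $0.001$ under $g$, and a uniform prior. Here $a\approx2.544$ and $b\approx0.501$. The entries below are rounded values of the formula, not simulation results.
\begin{center}
\begin{tabular}{c|c|c}
$\lambda=s/(cL)$ & optimal plan & $\Psi(\lambda)=\lim R^*/(cL)$\\ \hline
$0$ to $0.14$ & $\pE(1,1)$ & $2.00+3.8\lambda$\\
$0.14$ to $0.35$ & $\pE(1,2)$ & $2.11+3.0\lambda$\\
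$0.35$ to $0.56$ & $\pE(1,3)$ & $2.32+2.4\lambda$\\
$0.56$ to $2.46$ & $\pC$ & $2.54+2.0\lambda$\\
above $2.46$ & $\pT(4)$ & $3.04+1.8\lambda$
\end{tabular}
\end{center}
There are five phases. Only the first (always eliminate) and the fourth (always confirm) resemble the two cases of DBS.

\section{Conclusion}\label{sec:concl}
For one anomaly and one probe at a time, the minimal Bayes risk is $cW+O(c)$ uniformly in the switching cost, and a threshold policy attains it. To this accuracy the risk depends on $f$ and $g$ only through the two KL divergences. We have not identified the $O(c)$ term itself. Results of the same precision for heterogeneous processes, several anomalies or several simultaneous probes remain open.

\appendix

We use three standard facts, also conditionally on the past at a stopping time.

(F1) Fix $H_m$ and a process $j$. Select some probes of $j$, deciding on each before its outcome is seen. Let $Z$ be the sum of their LLRs, multiplied by $1$ if $j=m$ and by $-1$ otherwise. If the number of selected probes has finite mean, this mean is $a\,\E_mZ$ if $j=m$ and $b\,\E_mZ$ otherwise (Wald's identity). The running value of $e^{-Z}$ is a martingale of mean one. So the running sum reaches $(-\infty,-t]$ with probability at most $e^{-t}$, and $\E_mZ^-\le1$.

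(F2) If $\tau$ is a.s.\ finite under every hypothesis and the event $A$ is determined at time $\tau$, then $\PP_j(A)=\E_m[e^{S_j-S_m};A]$, with the statistics taken at time $\tau$.

(F3) For a random walk with i.i.d.\ increments $\xi$ and $\E\xi>0$, the expected overshoot at first passage over any positive level is at most $\E(\xi^+)^2/\E\xi$ \cite{Lorden}.

\begin{lemma}\label{lem:basic}
(a) For $\pC$ and every $\pE(q,r)$, all $w_k\ge\mu L$. Also $\min\{a,b\}L\le W\le\mu L+K(\sigma+h)$.

(b) $W\le(1-\pi_1-\pi_2)e^L+(a+b)L$.

(c) If $\sigma>\Lambda L$, only truncated plans attain $W$.
\end{lemma}

\begin{IEEEproof}
(a) Without its multiple of $\sigma$, each entry of \eqref{eq:wC} and \eqref{eq:wE} is at least $ay+(M-1)b(L-y)$ for some $y\in\{0,h,L-h,L\}$. Each entry of \eqref{eq:wT} is at least $\min\{a,b\}L$. For the upper bound use $\pC$ if $\mu=a$, and $\pE(1,1)$ otherwise.

(b) Use $\pT(1)$.

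(c) For $\pC$ and for $\pE(q,r)\ne\pE(1,M)$, the coefficient of $\sigma$ is at least that of $\pT(M-1)$ in every position, and exceeds it by at least one in some position. The rest of each entry of $\pT(M-1)$ is at most $(a+Mb)L<\pi_M\sigma$.
\end{IEEEproof}

\subsection{The Proof of Theorem 1}

\noindent\textit{1) The Lower Bound on the Bayes Risk}

A randomized policy is a mixture of deterministic ones. A policy that takes no observation has risk at least $1-\pi_1$, which is at least $cW$ for small $c$ by Lemma~\ref{lem:basic}(b). So we consider deterministic policies with $\tau\ge1$ and $\E_m\tau<\infty$ for all $m$.

For such a policy, consider the event that its very first visit ends in a switch, with an LLR sum in $(-h,h)$. Let $\eta(\Gamma)$ be the probability of this event when the visited process is normal, times its probability when that process is anomalous.

\begin{proposition}\label{prop:lower}
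For every such policy and every $s\ge0$,
\[
R(\Gamma)\ge cW+\frac{\pi_M}8\,s\,\eta(\Gamma)-Kc .
\]
\end{proposition}

We first solve a deterministic problem. Write $\bar k=\min\{k,M-1\}$.

\begin{definition}\label{def:sched}
A \emph{schedule} consists of a permutation $p$ of $\pi$, numbers $x_j,y_j\ge h$ for $j<M$, and numbers $v_{kj}\ge0$ for $1\le k,j\le M$, such that
\begin{equation}\label{eq:z}
z_{kj}=v_{kj}+\begin{cases}x_j,&j<k,\\ y_k,&j=k<M,\\ 0,&\text{otherwise}\end{cases}
\end{equation}
satisfies $z_{kk}+z_{kj}\ge L$ for all $j\ne k$. With $V_k=\{j:v_{kj}>0\}$, its cost is
\begin{equation}\label{eq:F}
F=\sum_kp_k\Big[az_{kk}+b\sum_{j\ne k}z_{kj}+\sigma(\bar k-1+|V_k|)\Big].
\end{equation}
\end{definition}

Here $x_j$ and $y_j$ stand for the evidence from the first visit to position $j$ when it is normal and anomalous, respectively. The set $V_k$ lists the further visits made when the anomaly is in position $k$.

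\begin{lemma}\label{lem:sched}
Every schedule has $F\ge W-K$. If $x_k<L$ and $y_k<L$ for some $k<M$, then $F\ge W+\pi_M\sigma/4-K$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: rounding.} A \emph{pattern} is a pair of sets $\cA\subseteq\{1,\dots,M-1\}$ and $\cD\subseteq\{1,\dots,M\}$. Positions in $\cA$ are eliminated at the first visit, and hypotheses in $\cD$ are verified by elimination. Let $\theta_k=|\{j\in\cA:j<k\}|$.
\begin{itemize}
\item For $k\notin\cD$, put $\gamma_k=a+b\theta_k$. Put $J_k=\emptyset$ if $k<M$, and $J_M=\{M\}$.
\item For $k\in\cD$, put $\gamma_k=(M-1)b$ and $J_k=\{j:j\ne k\}\setminus\{j\in\cA:j<k\}$.
\end{itemize}
Let $\varphi_k=L\gamma_k+\sigma(\bar k-1+|J_k|)$. For $k\notin\cD$ and $k\in\cD$, respectively, this equals
\[
\varphi_k^{\rm c}=(k-1)\sigma+aL+bL\theta_k,\qquad
\varphi_k^{\rm e}=(\bar k+M-2-\theta_k)\sigma+(M-1)bL .
\]
Let $W_0$ be the minimum of $\sum_kp_k\varphi_k$ over all patterns and all permutations $p$.

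Given a schedule and $t\in(0,L)$, consider the level sets $\cA_t=\{j:x_j>t\}$ and $\cD_t=\{k:z_{kk}<L-t\}$. If $k\in\cD_t$, then $z_{kj}>t$ for all $j\ne k$. If $M\notin\cD_t$, then $v_{MM}>0$. So the pattern $(\cA_t,\cD_t)$ satisfies, for every $k$,
\[
J_k\subseteq V_k,\qquad \gamma_k\le a\one\{z_{kk}\ge L-t\}+b\sum_{j\ne k}\one\{z_{kj}>t\}.
\]
The integral of the last expression over $t\in(0,L)$ is at most $az_{kk}+b\sum_{j\ne k}z_{kj}$. Choosing $t$ to minimize $\sum_kp_k\gamma_k$, we get a pattern with
\begin{equation}\label{eq:round}
F\ge\sum_kp_k\varphi_k+\pi_M\sigma\,\one\{V_k\ne J_k\text{ for some }k\}.
\end{equation}
In particular $F\ge\mu L$. With Lemma~\ref{lem:basic}(a), this proves both claims for $\sigma\le1$. From now on $\sigma>1$.

\emph{Step 2: nearly optimal patterns.} Call a pattern \emph{regular} if $\cD=\emptyset$, or if for some $r\le M$
\begin{equation}\label{eq:reg}
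\cD=\{r,\dots,M\},\qquad \cA\supseteq\{r,\dots,M-1\},\qquad a\ge b(M-1-\theta_k)\ \text{ for } r\le k<M.
\end{equation}
We claim that every other pattern has $\sum_kp_k\varphi_k\ge W_0+\pi_M\sigma/2$.

Let $r=\min\cD$. Then $r<M$, since otherwise \eqref{eq:reg} holds. If $\varphi_r^{\rm c}\le\varphi_r^{\rm e}-\sigma/2$, removing $r$ from $\cD$ saves at least $\pi_M\sigma/2$, and the claim follows. Otherwise
\[
aL>(\sigma+bL)(M-1-\theta_r)-\sigma/2 .
\]
Since $M-1-\theta_r\ge1$ and $\theta_k$ is nondecreasing, the third condition in \eqref{eq:reg} holds. So one of the first two fails.

Now add $r,\dots,M-1$ to $\cA$ and $r,\dots,M$ to $\cD$. This leaves $\varphi_k$ unchanged for $k\le r$. For $k>r$ the new value is $\varphi_r^{\rm e}-\sigma\one\{k=M\}$. If $k$ was in $\cD$, this is no larger than the old value, because $\theta_k$ has not decreased. If $k$ was not in $\cD$, the old value was at least $\varphi_r^{\rm c}+\sigma>\varphi_r^{\rm e}+\sigma/2$. If $\cD$ is unchanged, then $\cA$ has grown and $\varphi_M$ drops by at least $\sigma$. In all cases we save at least $\pi_M\sigma/2$, which proves the claim.

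For a pattern satisfying \eqref{eq:reg}, put $q=r-\theta_r$. Then $1\le q\le r$ and
\begin{equation}\label{eq:theta}
\theta_k\ge(k-q)^+\ \text{ for }k<r,\qquad \theta_k=k-q\ \text{ for }k\ge r .
\end{equation}
Thus $\varphi_k\ge w_k-Kh$ for the plan $\pE(q,r)$. If $\cD=\emptyset$, the same holds for the plan $\pC$. By the claim, $W_0$ is attained by a regular pattern, so
\[
W_0\ge W-Kh\ge W-\pi_M\sigma/4-K,
\]
where we used $h\le\log(2M+\sigma)$. By \eqref{eq:round}, we conclude that $F\ge W+\pi_M\sigma/4-K$, unless the pattern from Step~1 is regular and $V_k=J_k$ for all $k$. In this remaining case it suffices to show that $F\ge W$ and that $\max\{x_k,y_k\}\ge L$ for all $k<M$.

\emph{Step 3: the remaining case with $\cD=\emptyset$.} All $v_{kj}$ vanish except $v_{MM}$. For $k<M$ we have $z_{kM}=0$, so $y_k\ge L$. Let $x=\min\{L,x_1,\dots,x_{M-1}\}\in[h,L]$. Then $z_{MM}\ge L-x$, and
\[
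F\ge\sum_kp_k\big[(k-1)(\sigma+bx)+aL-ax\,\one\{k=M\}\big].
\]
The right side is affine in $x$. At $x=h$ the brackets form the cost vector of $\pC$. At $x=L$ they dominate that of $\pT(M-1)$. Hence $F\ge W$.

\emph{Step 4: the remaining case under \eqref{eq:reg}.} Now $v_{kk}=0$ for all $k$. We compare each bracket in \eqref{eq:F} with $w_k$ for $\pE(q,r)$. The multiples of $\sigma$ agree by \eqref{eq:theta}.

For $k=M$ we have $z_{MM}=0$. So $z_{Mj}\ge L$ for all $j<M$, and the bracket is at least $w_M$. Since $v_{Mj}=0$ for $j\in\cA$, it also follows that $x_j\ge L$ for all $j\in\cA$, in particular for $r\le j<M$.

For $k<r$ we have $z_{kM}=0$, so $y_k\ge L$. The bracket is at least $(k-1)(\sigma+bh)+aL+b(L-h)\theta_k$, which is at least $w_k$ by \eqref{eq:theta}.

For $r\le k<M$, put $y=\min\{y_k,L\}\in[h,L]$. Then
\[
az_{kk}+b\sum_{j\ne k}z_{kj}\ge ay+bL\theta_k+b(M-1-\theta_k)(L-y).
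\]
By \eqref{eq:reg} the right side is nondecreasing in $y$. Its value at $y=h$ shows that the bracket is at least $w_k$. Hence $F\ge W$.
\end{IEEEproof}

A policy need not collect evidence $h$ in a first visit. The next lemma bounds what it can save by not doing so.

\begin{lemma}\label{lem:short}
Let $Z$ be the LLR sum of an i.i.d.\ sequence at a stopping time that is a.s.\ finite under $f$ and under $g$. Let $\alpha=\PP_f(Z^-<h)$ and $\beta=\PP_g(Z^+<h)$. Then
\[
\E_f(h-Z^-)^++\E_g(h-Z^+)^+\le1+4\sqrt{e^h\alpha\beta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $0<t<h$. The probability $\PP_f(h-Z^->t)=\PP_f(Z>t-h)$ is at most $\alpha$. By a change of measure it also equals
\[
\PP_f(Z\ge h)+\E_g[e^{-Z};\,t-h<Z<h]\le e^{-h}+e^{h-t}\beta .
\]
So it is at most $e^{-h}+\sqrt{e^{h-t}\alpha\beta}$. Integration over $t$ gives $\E_f(h-Z^-)^+\le he^{-h}+2\sqrt{e^h\alpha\beta}$. The other term is symmetric, and $2he^{-h}\le1$.
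\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: coupling.} As is usual for bandit problems, we draw all observations in advance. Give each process an i.i.d.\ $f$-sequence and an i.i.d.\ $g$-sequence, all independent. In \emph{run $m$}, the policy reads the $g$-sequence of process $m$ and the $f$-sequences of the others. This run has law $\PP_m$. In \emph{run $0$} it reads only $f$-sequences, and it need not stop. Run $m$ agrees with run $0$ up to and including the first decision to probe $m$. If run $0$ never probes $m$, the two runs coincide. Below, ``some run'' refers to runs $1,\dots,M$.

In run $m$, split the probes of process $j$ into two groups: the first visit, and all later visits. The \emph{evidence} of a group is $Z^+$, with $Z$ as in (F1). Let $z_{mj}$ be the sum of the two evidences. At the end of run $m$ we have $S_m-S_j\le z_{mm}+z_{mj}$ for $j\ne m$. Define
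\[
Y=\sum_m\pi_m\Big[az_{mm}+b\sum_{j\ne m}z_{mj}+\sigma\tau_s^{(m)}+e^L\one\{\delta^{(m)}\ne m\}\Big],
\]
where superscripts indicate the run. Applying (F1) to the $2M$ groups of each run gives
\begin{equation}\label{eq:RY}
R(\Gamma)/c\ge\E Y-K .
\end{equation}

\emph{Step 2: the deficit at stopping.} Controlling the final deficit by a change of measure is a known device; see, e.g., \cite[Sec.~2]{PC}. For $j\ne m$, let $A_{mj}$ be the event that the policy declares $m$ and has probed at least one of $m$ and $j$. Let $B$ be the event that, for some $j\ne m$, run $j$ lies in $A_{mj}$. Let $d$ be the largest value of $(L-z_{mm}-z_{mj})^+$ over the pairs for which run $m$ lies in $A_{mj}$, with $d=0$ if there are none. By (F2),
\[
\E e^d\le1+e^L\sum_{j\ne m}\E_m[e^{S_j-S_m};A_{mj}]=1+e^L\sum_{j\ne m}\PP_j(A_{mj})\le1+Me^L\PP(B),
\]
where the sums run over ordered pairs. Jensen's inequality gives
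\begin{equation}\label{eq:d}
\E d\le\log\big(1+Me^L\PP(B)\big).
\end{equation}

\emph{Step 3: the deficit of first visits.} Suppose run $0$ probes $n_0\ge1$ distinct processes. Give them positions $1,\dots,n_0$ in order of first visit, and put the others after them. If run $0$ declares a process that it has not probed, put that process in position $n_0+1$. From now on, runs and processes are indexed by these random positions, and $p_k$ is the prior of the process in position $k$.

Let $n=\min\{n_0,M-1\}$. For $j\le n$, let $x_j$ be the negative part of the LLR sum of the first visit to $j$ in run $0$. This is the evidence of that visit in every run $k>j$. Let $y_j$ be the evidence of the first visit to $j$ in run $j$. Put
\[
\rho=\sum_{j\le n}\big[(h-x_j)^++(h-y_j)^+\big],\qquad U=\{x_j<h\text{ and }y_j<h\text{ for some }j\le n\}.
\]

Fix a process by its original label, and condition on the $f$-sequences of all other processes. This determines whether run $0$ reaches the process while another process is still unprobed, that is, whether its position $j$ is at most $n$. It also determines the history up to that moment.

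On this event, $x_j$ and $y_j$ come from one and the same stopping rule, applied to the $f$-sequence and to the $g$-sequence of the process. So they are conditionally independent. The rule stops a.s.\ under $g$ because run $j$ stops. It stops a.s.\ under $f$ because the run of a still unprobed process stops. Thus Lemma~\ref{lem:short} applies, and $\alpha\beta$ is at most the conditional probability of $U$. Averaging with Jensen's inequality and summing over the processes, we get
\begin{equation}\label{eq:rho}
\E\rho\le M+4M\sqrt{(2M+\sigma)\PP(U)} .
\end{equation}
The same independence, at position $1$, gives $\PP(U)\ge\eta(\Gamma)$.

\emph{Step 4: the case $\sigma\le\Lambda L$.} Here $W+\sigma\le KL$ by Lemma~\ref{lem:basic}(a). We claim that almost surely
\begin{equation}\label{eq:path1}
Y\ge W-K(1+d+\rho)+\frac{\pi_M}4\big(e^L\one_B+\sigma\one_U\big).
\end{equation}
If some run errs, then $Y\ge\pi_Me^L$, and \eqref{eq:path1} holds for small $c$. Suppose no run errs, so that $B$ does not occur. If $d\ge L/2$, then \eqref{eq:path1} follows from $Y\ge0$ when $K$ is large enough. So suppose also that $d<L/2$.

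Two processes unprobed in run $0$ would have identical runs, one of which would err. Hence $n=M-1$. Run $k<M$ has probed $k$, and run $M$ has probed every $j<M$. Therefore $z_{kk}+z_{kj}\ge L-d$ for all $j\ne k$.

Define $v_{kj}\ge0$ by \eqref{eq:z}. Run $k$ makes first visits to positions $1,\dots,\bar k$, and one more visit for each $j$ with $v_{kj}>0$. So $\tau_s^{(k)}\ge\bar k-1+|V_k|$.

Now replace each $x_j$ by $\max\{x_j,h\}+d$ and each $y_j$ by $\max\{y_j,h\}+d$, keeping the $v_{kj}$. Every sum $z_{kk}+z_{kj}$ grows by at least $d$. The result is a schedule, and its cost is at most $Y+K(d+\rho)$. On $U$, some $j$ has both new values equal to $h+d<L$. Lemma~\ref{lem:sched} gives \eqref{eq:path1}.

Take expectations in \eqref{eq:path1}, and write $u=e^L\PP(B)$ and $u'=\sigma\PP(U)$. By \eqref{eq:d} and \eqref{eq:rho},
\[
\E Y\ge W-K\big(1+\log(1+Mu)+\sqrt{u'}\big)+\frac{\pi_M}4(u+u')\ge W-K+\frac{\pi_M}8u' .
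\]
With \eqref{eq:RY}, this proves the proposition in this case.

\emph{Step 5: the case $\sigma>\Lambda L$.} We compare with $\pT(n)$ in the order given by the positions. Run $k$ makes at least $\min\{k,n\}-1$ switches. Let $Q$ be the event that some run makes more. It contains the event that run $1$ switches, so $\PP(Q)\ge\eta(\Gamma)$.

Every run $k>n+1$ coincides with run $0$ and errs, by our choice of position $n_0+1$. Let $B'$ be the event that some run $k\le n+1$ errs. Then $B\subseteq B'$. Indeed, a run $k>n+1$ can cause $B$ only if run $0$ declares a process it has probed, and then run $n+1$ errs too.

Let $G_0=\sum_kp_k[\sigma(\min\{k,n\}-1)+e^L\one\{k>n+1\}]$. We have shown that
\[
Y\ge G_0+\pi_M(\sigma\one_Q+e^L\one_{B'}).
\]
On the other hand, \eqref{eq:wT} gives $W\le G_0+(a+Mb)L\le G_0+\frac{\pi_M}2\min\{\sigma,e^L\}$ for small $c$. Hence on $Q\cup B'$,
\begin{equation}\label{eq:path2}
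Y\ge W-Kd+\frac{\pi_M}2\big(\sigma\one_Q+e^L\one_B\big).
\end{equation}

Outside $Q\cup B'$, run $k$ visits exactly the positions $1,\dots,\min\{k,n\}$, once each, and runs $1,\dots,n+1$ are correct. For $k\le n$ we have $z_{kM}=0$, so $z_{kk}\ge L-d$. In run $n+1$ we have $z_{n+1,n+1}=0$, so $x_j\ge L-d$ for all $j\le n$. Comparison with \eqref{eq:wT} gives $Y\ge W-Kd$, so \eqref{eq:path2} holds here too. Taking expectations and using \eqref{eq:d} and \eqref{eq:RY} completes the proof.
\end{IEEEproof}

\medskip
\noindent\textit{2) The Bayes Risk of the SV Policy}

Consider the plan chosen by SV, and let the anomaly be in position $k$. Probabilities and expectations below refer to this hypothesis. A test is \emph{wrong} if it is a lower exit on the anomalous process or an upper exit on a normal one. Let $G$ be the event that no test is wrong. Let $N$ be the number of tests, and let $\Omega$ be the sum of their overshoots beyond the crossed endpoints. A test of length zero has overshoot zero. Every test ends a.s., since the LLR sums have nonzero drift.

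\begin{lemma}\label{lem:tests}
For every plan, $\E N\le K$ and $\E\Omega\le K$. For $\pC$ and $\pE(q,r)$, $\E[N;G^c]\le Ke^{-h}$. For $\pT(n)$, $\PP(G^c)\le Me^{-L}$.
\end{lemma}

\begin{IEEEproof}
We first show that, at the start and after any test, the conditional mean number of remaining tests is at most $K$. This is clear for $\pT(n)$. In $\pC$, each test of the anomalous process ends the plan with probability at least $1-e^{-h}\ge3/4$, by (F1).

In $\pE(q,r)$, the search and each clearing round have fewer than $M$ tests. At the start of a round the suspect has the largest statistic. So by (F1), the round produces a new suspect that is normal with probability at most $Me^{-h}\le1/2$. Two consecutive rounds without such an outcome end the plan, because the anomalous process cannot replace itself as suspect. This has conditional probability at least $1/4$, which proves the claim.

Given the past, a test has expected overshoot at most $K$. This follows from (F3) for the exit in the direction of the drift, and from the tail bound in (F1) for the other exit. Thus $\E\Omega\le K\,\E N\le K$.

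Until the first wrong test, the plan performs at most $2M$ tests. Each of them starts at distance at least $h$ from its wrong endpoint, and at distance $L$ in $\pT(n)$. By (F1), $\PP(G^c)\le2Me^{-h}$, and $\PP(G^c)\le Me^{-L}$ for $\pT(n)$. Conditioning at the end of the first wrong test gives $\E[N;G^c]\le(2M+K)\PP(G^c)$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
For the plan chosen by SV and every $k$,
\[
e^L\PP(\delta\ne k)+\E\tau+\sigma\E\tau_s\le w_k+K .
\]
\end{lemma}

\begin{IEEEproof}
Let $X(t)=aS_k-b\sum_{j\ne k}S_j$, evaluated after $t$ observations. By (F1), $\E[\tau\wedge t]=\E X(\tau\wedge t)$. At all times $|S_j|\le L+hN+\Omega$, which is integrable. So $\E\tau=\E X$, where $X=X(\tau)$.

Let $w_k'$ be $w_k$ without the term $e^L\one\{k>n+1\}$ of \eqref{eq:wT}. On $G$,
\begin{equation}\label{eq:good}
X+\sigma\tau_s\le w_k'+K\Omega .
\end{equation}
For $\pC$, for $\pT(n)$, and for $\pE(q,r)$ with $k<r$, this is read off from the endpoints of the tests. In $\pC$ with $k=M$, note that the upper endpoint is at most $L-h$.

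For $\pE(q,r)$ with $r\le k<M$, we have $h\le S_k\le h+\Omega$ on $G$. The $k-q$ positions $q,\dots,k-1$ are not revisited, and their statistics are at least $-L-\Omega$. Each of the other $M-1-k+q$ normal processes is tested at most once in the clearing round. Its final statistic is at least $h-L-\Omega$, also if it is skipped, since $h\le L/2$. There are at most $M+q-2$ switches, and \eqref{eq:good} follows. For $k=M$ we have $S_M=0$, all $S_j\ge-L-\Omega$, and at most $(M-2)+(q-1)$ switches. So \eqref{eq:good} holds in all cases.

\emph{Truncated plans.} If SV chooses $\pT(n)$, then $\pi_M(n-1)\sigma\le W\le Ke^L$ by Lemma~\ref{lem:basic}(b). On $G^c$ we therefore have $X+\sigma\tau_s\le Ke^L+K\Omega$. For $k\le n+1$, an error occurs only on $G^c$. For $k>n+1$, its cost is included in $w_k$. Lemma~\ref{lem:tests} and \eqref{eq:good} give the claim.

\emph{Other plans.} By Lemma~\ref{lem:basic}(c), $\sigma\le\Lambda L$. So $h=\log(2M+\sigma)$ for small $c$, and $(\sigma+h)e^{-h}\le2$. These plans stop with $S_\delta-S_j\ge L$ for all $j\ne\delta$, so $\PP(\delta\ne k)\le Me^{-L}$ by (F2).

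Put $\nu=a$ for $\pC$, and $\nu=(M-1)b$ for $\pE(q,r)$. We claim that on $G^c$,
\begin{equation}\label{eq:bad}
X\le\nu L+K(hN+\Omega).
\end{equation}
In $\pC$, all statistics are nonpositive at the start of each test. So $S_k\le L+\Omega$ and all $S_j\ge-hN-\Omega$, which gives \eqref{eq:bad}.

In $\pE(q,r)$, the suspect's statistic is nonnegative. So all lower endpoints are at least $-L$, and all $S_j\ge-L-\Omega$. If the plan stops during the search and $G$ fails, it declares a normal process and $S_k\le0$. If it reaches the clearing rounds, then each completed test has raised $\max_jS_j$ by at most $h$ plus its overshoot, so $S_k\le hN+\Omega$. This proves \eqref{eq:bad}.

By Lemma~\ref{lem:basic}(a), all entries of the chosen cost vector are at least $\mu L$, and their weighted mean is $W\le\mu L+K(\sigma+h)$. Hence they differ from each other by at most $K(\sigma+h)$. One of them is at least $\nu L$, namely $w_1$ for $\pC$ and $w_M$ for $\pE(q,r)$. So $\nu L\le w_k+K(\sigma+h)$. Together with \eqref{eq:good}, \eqref{eq:bad} and $\tau_s\le N$, this gives
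\[
X+\sigma\tau_s\le w_k+K\Omega+K(\sigma+h)N\one_{G^c}.
\]
By Lemma~\ref{lem:tests}, the expectation is at most $w_k+K$.
\end{IEEEproof}

Averaging Lemma~\ref{lem:upper} over the prior gives $R(\mathrm{SV})\le cW+Kc$. Proposition~\ref{prop:lower} gives $R^*\ge cW-Kc$. The bound on the ratio follows from $W\ge\min\{a,b\}L$. This proves Theorem~\ref{th:main}.

\subsection{The Proof of Theorem 2}
In (i) and (ii) we have $W=O(L)$. A plan $\pT(n)$ with $n<M-1$ costs at least $\pi_Me^L$, so only $\pC$ and the plans $\pE(q,r)$ matter. Also $h=\log(1+\sigma)+O(1)$.

(i) Let $a<(M-1)b$. Every $\pE(q,r)$ has $w_M\ge(M-1)bL$ and all $w_k\ge aL$. By Lemma~\ref{lem:basic}(a), $\pC$ attains $W$ when $\varepsilon$ and $c$ are small. Its vector \eqref{eq:wC} is increasing in $k$ once $\sigma$ exceeds a constant. For smaller $\sigma$, the order affects the weighted sum only by $O(1)$. So $W=\sum_m\pi_mw_m+O(1)$, which is the first formula.

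Let $a>(M-1)b$. Every relevant plan except $\pE(1,1)$ has $w_1=aL$, so $\pE(1,1)$ attains $W$ for the same reason. Its entries satisfy $w_M<w_1<\dots<w_{M-1}$. Thus $W=\pi_1w_M+\sum_{m\ge2}\pi_mw_{m-1}$, which is the second formula.

(ii) Setting $h=0$ changes each $w_k$ by $O(\log L)$, which gives the expansion. For the uniform prior we minimize $\sum_kw_k$, with $L=1$, $\sigma=\lambda$ and $h=0$. Fix $i=r-q$. For $\pE(r-i,r)$ with $i+1\le r\le M$, the sum is
\[
\Phi(r)=\frac{(r-1)(r-2)}2\lambda+(r-1)a+\frac{i(i-1)}2b+(M-r+1)\big[(M+r-i-2)\lambda+(M-1)b\big]-\lambda .
\]
This polynomial in $r$ has second difference $-\lambda$. So the sequence $\Phi(i+1),\dots,\Phi(M),\Phi(M+1)+\lambda$ is concave, and its minimum is at one of its ends. The first term belongs to a plan with $q=1$. The last term is at least $Ma+M(M-1)\lambda/2$, which is the sum for $\pC$. Hence it suffices to consider $\pC$ and the plans $\pE(1,r)$. For $\pE(1,r)$ the sum is
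\[
M(M-1)(\lambda+b)-\lambda-\sum_{k<r}\big[(M-k)(\lambda+b)-a\big].
\]
The brackets decrease in $k$, so the best $r$ keeps exactly the positive ones. This gives \eqref{eq:unif}.

(iii) Apply Lemma~\ref{lem:basic}(c). Up to $O(L)$, the vector \eqref{eq:wT} equals $\sigma(\min\{k,n\}-1)+e^L\one\{k>n+1\}$. This is nondecreasing in $k$, so \eqref{eq:W} and Theorem~\ref{th:main} give the formula.

\subsection{The Proof of Theorem 3}
Fix any random tie-breaking in DBS, so that the policy is deterministic. We may assume that its risk is finite. Since $f\ne g$, there is $t_0$ such that a single LLR falls in each of $(-t_0,0)$ and $(0,t_0)$ with positive probability, under both $f$ and $g$. In Case~I, a first LLR in $(-t_0,0)$ causes a switch. In Case~II, a first LLR in $(0,t_0)$ does.

So if $h\ge t_0$, then $\eta(\mathrm{DBS})$ is at least a positive constant. Proposition~\ref{prop:lower} and Theorem~\ref{th:main} then give $R(\mathrm{DBS})\ge R^*+\kappa s-Kc$. If $h<t_0$ and $c$ is small, then $s\le e^{t_0}c$, and the inequality is trivial for large $K$. The last statement of the theorem follows because $R^*\le K(cL+s)$, by Theorem~\ref{th:main} and Lemma~\ref{lem:basic}(a).

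\end{document}
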